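# The Cost of Ill-Conditioning in Low-Multilinear-Rank Tensor Completion under a Spikiness Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact completion of an $n\times n\times n$ tensor of multilinear rank $(r,r,r)$ from Bernoulli samples, assuming only a bound $\nu$ on its spikiness and a bound $\kappa$ on its condition number. In this setting, the guarantee of Zhang et al. (2025) for Preconditioned Riemannian Gradient Descent (PRGD) asks for more than $\nu^3\kappa^5r^{7/2}n^{3/2}+\nu^6\kappa^{10}r^7n$ entries. We determine how far this requirement can be lowered.

Put $\rho=\nu^2\kappa^2r$, and let $r\ge3$, $\nu,\kappa\ge30$ and $\rho\le n$. We prove that the optimal sample size is $\rho n+\rho^3$, up to a factor $O(\log^2n)$. In particular, a sixth power of the condition number is unavoidable. We also give a polynomial-time initialization from which PRGD converges linearly with $O(\nu\kappa rn^{3/2}\log^2n+\rho^3\log n)$ entries. When $\nu\kappa$ exceeds a suitable power of $\log n$, polynomial estimators of polylogarithmic degree need the first term, up to polylogarithmic factors. For fixed $\nu$ and $r$, the polynomial-time method is optimal among all estimators, up to logarithms, once $\kappa\ge n^{3/10}$.

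## 1. Introduction

Multiway data in imaging, recommendation and signal processing are often incomplete, and low multilinear rank is a standard model for filling them in. Let $\mathbb M_r$ be the set of tensors in $\mathbb R^{n\times n\times n}$ of multilinear rank $(r,r,r)$. The task is to recover $\mathcal X_*\in\mathbb M_r$ from
$$\mathcal X_*(i,j,k),\qquad (i,j,k)\in\Omega,$$
where $\Omega$ contains each index independently with probability $p$. We call $m=pn^3$ the sample size.

Recovery is possible only if the tensor is spread over many entries. Zhang et al. (2025) express this through spikiness, which compares the largest entry with the root mean square entry. They make no separate incoherence assumption on $\mathcal X_*$. Their theorem therefore concerns the class
$$\mathbb S=\{\mathcal X\in\mathbb M_r:\ Spiki(\mathcal X)\le\nu,\ \ \sigma_{\max}(\mathcal X)\le\kappa\,\sigma_{\min}(\mathcal X)\}.$$
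It states that spectrally initialized PRGD contracts the error by $0.351$ per iteration when
$$m\gtrsim \nu^3\kappa^5r^{7/2}n^{3/2}\log^3n+\big(\nu^6\kappa^{10}r^7\log^5n\vee\nu^2\kappa^6r^8\log n\big)n. \tag{1}$$
The contraction factor does not involve $\kappa$. The sample requirement, however, already exceeds $n^3$ at $\kappa=n^{1/5}$.

### 1.1. Related Works

One line of work proves exact recovery under incoherence. Omitting logarithms and incoherence factors, the leading sample requirement is $\kappa^4r^{7/2}n^{3/2}$ for Grassmannian gradient descent (Xia & Yuan, 2019), $\kappa^3r^{5/2}n^{3/2}$ for scaled gradient descent (Tong et al., 2022), and $\kappa^8r^6n^{3/2}$ for Riemannian gradient descent (Wang et al., 2023). Under spikiness alone, the omitted factors contribute further powers of $\nu\kappa$.

A second line, following Negahban & Wainwright (2012), uses entrywise bounds to obtain approximate recovery. The closest such work is Xia et al. (2021). They show that a second-order spectral estimator is consistent under conditions that include $m\gtrsim\nu^2\kappa^2rn^{3/2}$. Their analysis of power iteration presupposes a warm start, and its conditions include $m\gtrsim\nu\kappa rn^{3/2}+\nu^4\kappa^4n$, again up to logarithms. Their error bounds stay positive for noiseless data.

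For incoherent matrices, stagewise methods reduce or remove the dependence on $\kappa$ (Hardt & Wootters, 2014; Jain & Netrapalli, 2015). Cai et al. (2026) initialize Riemannian methods by repeated spectral correction of a residual. They also prove a $\kappa^2$ lower bound for the ordinary spectral initializer. We borrow the principle of correcting residuals with fresh samples, which also underlies the golfing scheme of Gross (2011).

On the side of lower bounds, Candès & Tao (2010) use coupon collecting for matrices. Barak & Moitra (2016) and Foster & Risteski (2019) give evidence for an $n^{3/2}$ computational barrier in noisy and agnostic tensor completion. These results do not answer the following question:

*How many entries does exact completion over $\mathbb S$ require, as a function of $\nu$, $\kappa$, $r$ and $n$, and can PRGD succeed with that many?*

### 1.2. Our Contributions

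Write $\rho=\nu^2\kappa^2r$. Our upper bounds hold for all $r,\nu,\kappa\ge1$. Our lower bounds assume
$$r\ge3,\qquad \nu,\kappa\ge30,\qquad \rho\le n. \tag{2}$$

- *A lower bound for every estimator.* Exact recovery requires $m\gtrsim\rho n\log n+\rho^3$. With an exhaustive-search initialization, PRGD succeeds from $O((\rho n+\rho^3)\log^2n)$ entries. Up to logarithms, the sample complexity is thus the dimension count $rn+r^3$ with $r$ replaced by $\rho$.

- *A polynomial-time guarantee.* With a new spectral initialization, PRGD succeeds from $O(\nu\kappa rn^{3/2}\log^2n+\rho^3\log n)$ entries. The $n^{3/2}$ term is linear in each of $\nu$, $\kappa$ and $r$.

- *A lower bound for low-degree estimators.* If $\nu^2\kappa^2\gtrsim D+\log n$, polynomial estimators of degree $D$ fail when $m\lesssim\nu\kappa rn^{3/2}/(D^{20}\sqrt{\log n})$. This is evidence of computational hardness, not a lower bound for all polynomial-time algorithms.

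**Notations.** Tensors are calligraphic and operators on tensors are in script. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. The letters $c,C$ denote positive absolute constants whose values may change. Throughout, $n$ exceeds a sufficiently large absolute constant. We use $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$.

## 2. Preliminaries

### 2.1. Tensor Operations and Spikiness

Let $\mathscr M_k$ be the mode-$k$ matricization and $\times_k$ the mode-$k$ product. The *singular values* of a tensor are the nonzero singular values of its three matricizations. The largest and smallest are $\sigma_{\max}$ and $\sigma_{\min}$. Spikiness is
$$Spiki(\mathcal X)=n^{3/2}\|\mathcal X\|_\infty/\|\mathcal X\|_F.$$

The operator $\mathscr P_\Omega$ zeroes the entries outside $\Omega$, $\mathscr P_{\rm diag}$ zeroes the off-diagonal entries of a matrix, and $\mathrm{Trim}_\xi$ clips entries to $[-\xi,\xi]$. The truncated higher-order SVD $\mathscr H_r$ satisfies (De Lathauwer et al., 2000)
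$$\|\mathcal Z-\mathscr H_r(\mathcal Z)\|_F^2\le\sum_{k=1}^3\min_{\operatorname{rank}M\le r}\|\mathscr M_k(\mathcal Z)-M\|_F^2. \tag{3}$$

### 2.2. Tangent Space and the PRGD Algorithm

For $\mathcal X\in\mathbb M_r$, let $P_k$ and $Q_k$ project onto the column and row spaces of $\mathscr M_k(\mathcal X)$. The orthogonal projector onto the tangent space at $\mathcal X$ is (Koch & Lubich, 2010)
$$\mathscr P_{\mathcal X}\mathcal Z=\mathcal Z\times_{k=1}^3P_k+\sum_{k=1}^3\mathscr M_k^{-1}\big((I-P_k)\mathscr M_k(\mathcal Z)Q_k\big). \tag{4}$$

We use PRGD with the parameters from the proof of Theorem 4.1 of Zhang et al. (2025). Let $\mathcal G^t=\mathscr P_\Omega(\mathcal X^t-\mathcal X_*)$, and stop if it vanishes. Otherwise let $\epsilon_t$ be the largest squared norm of a slice of $\mathcal G^t$, and set
$$\mathscr W_t\mathcal Z=\mathcal Z\times_{k=1}^3\Big(\epsilon_tI+\mathscr P_{\rm diag}\big(\mathscr M_k(\mathcal G^t)\mathscr M_k(\mathcal G^t)^\top\big)\Big)^{1/6}.$$
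Let $\widetilde{\mathscr P}_t$ be the projector onto the tangent space at $\mathcal X^t$ in the inner product $\langle\mathscr W_t\cdot,\cdot\rangle$. The update is
$$\mathcal W^t=\mathcal X^t-p^{-1}\epsilon_t^{1/2}\widetilde{\mathscr P}_t\mathscr W_t^{-1}\mathcal G^t,\qquad \mathcal X^{t+1}=\mathscr H_r(\mathrm{Trim}_{\xi_t}\mathcal W^t),\qquad \xi_t=\frac{8\nu\|\mathcal W^t\|_F}{7n^{3/2}}. \tag{5}$$

## 3. Hard Tensors and Lower Bounds

Proofs for this section are in Appendix A.

### 3.1. A Flat Background

A flat, well-conditioned background keeps the spikiness small even when the rest of the tensor is localized. Below, $\oplus$ places two tensors on disjoint index sets in every mode and pads with zeros.

**Lemma 3.1.** *Assume (2), and let $1\le g\le2r/3$. There is a tensor $\mathcal B$ of side at most $n/2$ with the following property. Suppose $\mathcal A$ has side at most $n/2$, multilinear rank $(g,g,g)$, entries in $[-1,1]$, and all squared singular values in $[3n^3/\rho,\ 3\kappa^2n^3/\rho]$. Then $\mathcal B\oplus\mathcal A\in\mathbb S$.*

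### 3.2. A Hidden Core Entry

Let $I,J$ be disjoint index sets with $|I|\asymp n/\rho$ and $|J|\asymp n$. For a sign vector $x$ supported on $J$ and $\tau\in[-1,1]$, define
$$\mathcal A(x,\tau)=\mathbf 1_I\otimes\mathbf 1_J\otimes\mathbf 1_J+x\otimes\mathbf 1_I\otimes\mathbf 1_J+x\otimes\mathbf 1_J\otimes\mathbf 1_I+\tau\,\mathbf 1_I\otimes\mathbf 1_I\otimes\mathbf 1_I. \tag{6}$$
The first three terms put $\mathbf 1_I$ into all three factor spaces and keep the singular values large. The last term can then vary without changing the multilinear rank. Yet it occupies only a fraction of order $\rho^{-3}$ of the entries.

**Theorem 3.2.** *Assume (2). Suppose an estimator, possibly randomized, recovers each $\mathcal X_*\in\mathbb S$ exactly with probability at least $1/2$. Then*
$$m\ge c\,\big(\nu^2\kappa^2rn\log n+\nu^6\kappa^6r^3\big).$$

At $\rho=n$, a constant fraction of all entries is needed.

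### 3.3. Low-Degree Estimators

A *degree-$D$ estimator* outputs a tensor whose entries are polynomials of degree at most $D$ in the observed values. The coefficients may depend arbitrarily on $\Omega$.

**Theorem 3.3.** *Assume (2), $D\ge1$ and $\nu^2\kappa^2\ge C(D+\log n)$. There is a probability distribution on $\mathbb S$ such that, if $\mathcal X_*$ is drawn from it and*
$$m\le\frac{c\,\nu\kappa r\,n^{3/2}}{D^{20}\sqrt{\log n}},$$
*then every degree-$D$ estimator $\widehat{\mathcal X}$ satisfies*
$$\mathbb E\,\frac{\|\widehat{\mathcal X}-\mathcal X_*\|_F^2}{\sigma_{\min}^2(\mathcal X_*)}\ge\frac r{200}.$$

For comparison, the local theorem of Zhang et al. needs this ratio to be at most $c/r$ at initialization. We use the low-degree estimation framework of Schramm & Wein (2022). The idea of handling noiseless data through characters of the hidden signs comes from Wein (2023). Here the coefficients of those characters are obtained by inverting the mean map of an exponential family.

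## 4. Recovery Guarantee

### 4.1. Initialization

Set $K=\lceil44\log_2n\rceil$. Using auxiliary randomness, write $\Omega$ as a union of independent Bernoulli sets $\Omega_0,\dots,\Omega_{2K}$ of rate
$$q=1-(1-p)^{1/(2K+1)}\ge p/(2K+1).$$
Divide the data by $\nu\sqrt{2/(qn^3)}\,\|\mathscr P_{\Omega_0}\mathcal X_*\|_F$, and undo this scaling at the end. We show that, with high probability, the scaled target lies in the compact set
$$\mathbb K=\{\mathcal X\in\mathbb M_r:\ \|\mathcal X\|_\infty\le1,\ \sigma_{\min}(\mathcal X)\ge\sigma\},\qquad \sigma^2=\frac{n^3}{4\rho}. \tag{7}$$

Algorithm 1 repeats a spectral step whose sampling noise comes only from the current residual. The squared slice norms of the gradient, which define the PRGD metric, here remove the bias of the Gram matrix.

---

**Algorithm 1** Residual Spectral Initialization

Set $\mathcal Z^0=0$. For $t=1,\dots,K$:

1. Put $\mathcal G=\mathscr P_{\Omega_{2t-1}}(\mathcal Z^{t-1}-\mathcal X_*)$ and $\mathcal Y=\mathcal Z^{t-1}-q^{-1}\mathcal G$.
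2. For $k=1,2,3$, let $\widehat P_k$ project onto eigenvectors for the $r$ largest eigenvalues of
$$\mathscr M_k(\mathcal Y)\mathscr M_k(\mathcal Y)^\top-(1-q)q^{-2}\mathscr P_{\rm diag}\big(\mathscr M_k(\mathcal G)\mathscr M_k(\mathcal G)^\top\big).$$
3. Obtain $A_k$ from $\widehat P_k$ by zeroing each column of norm greater than $2n/\sigma$.
4. Put $\mathcal Y'=\mathcal Z^{t-1}-q^{-1}\mathscr P_{\Omega_{2t}}(\mathcal Z^{t-1}-\mathcal X_*)$ and $\mathcal Z^t=\mathrm{Trim}_1(\mathcal Y'\times_{k=1}^3A_k)$.

**Output:** $\mathcal X^0=\mathscr H_r(\mathcal Z^K)$.

---

The algorithm uses polynomially many arithmetic operations and $O(\log n)$ eigendecompositions. Appendix B also defines an *exhaustive initialization*, which replaces steps 1–4 by a computationally unrestricted search.

### 4.2. Convergence

**Theorem 4.1.** *Let $r,\nu,\kappa\ge1$ and $\mathcal X_*\in\mathbb S$. Suppose one of the following holds.*

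*(a) $\mathcal X^0$ comes from Algorithm 1, and $m\ge C(\nu\kappa rn^{3/2}\log^2n+\rho^3\log n)$.*

*(b) $\mathcal X^0$ comes from the exhaustive initialization, and $m\ge C(\rho n+\rho^3)\log^2n$.*

*Then, with probability at least $1-n^{-10}$, the PRGD iterates (5) satisfy*
$$\|\mathcal X^{t+1}-\mathcal X_*\|_F\le0.3\,\|\mathcal X^t-\mathcal X_*\|_F\qquad\text{for all }t\ge0.$$

The proof is in Appendix B. Its last step is a local contraction bound whose constant is nearly the best possible for (5). Indeed, take $p=1$, let $\mathcal X_*$ be the all-ones tensor, and start at a nearby multiple of it. All slice norms of the gradient are equal, so each step multiplies the error by exactly $1-2^{-1/2}\approx0.293$.

## 5. Comparison of Sample Complexities

Fix $r\ge3$ and $\nu\ge30$, and let $\kappa=n^\beta$ with $0<\beta<1/2$. Table 1 lists the resulting powers of $n$.

*Table 1.* Sample exponents, ignoring logarithms.

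| Result | Exponent |
|---|---|
| Sufficient condition (1) of Zhang et al. | $(3/2+5\beta)\vee(1+10\beta)$ |
| Sufficient in polynomial time (Theorem 4.1(a)) | $(3/2+\beta)\vee6\beta$ |
| Necessary at polylogarithmic degree (Theorem 3.3) | $3/2+\beta$ |
| Necessary and sufficient with unrestricted computation (Theorems 3.2 and 4.1(b)) | $(1+2\beta)\vee6\beta$ |

The hidden core entry becomes the main statistical obstruction at $\beta=1/4$. From $\beta=3/10$ onward, the polynomial-time exponent equals the information-theoretic one. Recovery from a vanishing fraction of the entries remains possible for every $\beta<1/2$, whereas (1) requires $\beta<1/5$.

## 6. Conclusion

In the range (2), we determined the sample complexity of exact completion under a spikiness condition up to logarithms. PRGD attains it after an exhaustive initialization. A polynomial-time initialization adds a term of order $\nu\kappa rn^{3/2}$, which low-degree estimators also need under the assumptions of Theorem 3.3. Two directions remain.

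- *Hardness beyond low degree.* Theorem 3.3 does not cover algebraic methods such as Gaussian elimination, which can exploit noiseless data. Nor do we claim that Algorithm 1 is itself a low-degree estimator.

- *An additional incoherence bound.* The example (6) has incoherence of order $\nu\kappa$, the largest order that spikiness permits. Our lower bounds do not settle the dependence on $\kappa$ when incoherence is bounded separately.

# A. Appendix: Lower Bounds

### Proof of Lemma 3.1

Put $s=r-g\ge r/3$. The $s\times s$ Hartley matrix $H_{ij}=\cos(2\pi ij/s)+\sin(2\pi ij/s)$ is symmetric and satisfies $H^2=sI$. Hence the tensor with entries $H_{ij}H_{jk}/2$ is bounded by $1$, and each of its matricizations has Gram matrix $(s^2/4)I$.

Repeat each index $w=\lfloor n/(2s)\rfloor\ge n/(4s)$ times. All squared singular values become
$$\frac{w^3s^2}4\ge\frac{n^3}{256r}\ge\frac{3n^3}{\nu^2r}=\frac{3\kappa^2n^3}\rho.$$
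Scale the tensor down so that they equal the last quantity, and call it $\mathcal B$. Then $\|\mathcal B\|_\infty\le1$ and $\|\mathcal B\|_F^2\ge n^3/\nu^2$, so $Spiki(\mathcal B\oplus\mathcal A)\le\nu$.

Up to permutations and zero padding, the matricizations of $\mathcal B\oplus\mathcal A$ are block diagonal. Their rank is therefore $r$, and the condition number is at most $\kappa$. $\square$

### Proof of Theorem 3.2

In (6), take $|J|=b=\lfloor n/4\rfloor$ and $|I|=a=\lceil3n^3/(\rho b^2)\rceil$. By (2),
$$3n^3/\rho\le ab^2\le4n^3/\rho,\qquad a\le100n/\rho\le b.$$
For $x=\mathbf 1_J$ the tensor is symmetric, with matricization
$$\mathbf 1_I(\mathbf 1_J\otimes\mathbf 1_J+\tau\mathbf 1_I\otimes\mathbf 1_I)^\top+\mathbf 1_J(\mathbf 1_I\otimes\mathbf 1_J+\mathbf 1_J\otimes\mathbf 1_I)^\top.$$
The two left vectors are orthogonal, as are the two right vectors. The squared singular values are thus $ab^2+\tau^2a^3$ and $2ab^2$, both in $[3n^3/\rho,8n^3/\rho]$. Changing $x$ is an orthogonal transformation of the first mode and preserves them. By Lemma 3.1 with $g=2$, every $\mathcal B\oplus\mathcal A(x,\tau)$ lies in $\mathbb S$.

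Draw $x$ and $\tau$ independently and uniformly. If $\Omega$ misses $I^3$, the data are independent of $\tau$, and exact recovery has probability zero. Hence $pa^3\ge1/2$, which gives $m\ge c\rho^3$.

Each sign $x_i$ affects $2ab$ entries, and these sets of entries are disjoint. If $\Omega$ misses $u$ of the sets, recovery has probability at most $2^{-u}$. Therefore
$$\tfrac12\le\big(1-\tfrac12(1-p)^{2ab}\big)^b,\qquad\text{so}\qquad b(1-p)^{2ab}\le2.$$
If $p\le1/2$, then $1-p\ge e^{-2p}$ gives $4pab\ge\log(b/2)$, and so $m\ge c\rho n\log n$. If $p>1/2$, the same conclusion follows from $\rho\le n$. $\square$

### A Correlation Bound

Let $\mathcal T=x\otimes y\otimes z$, where $x,y,z\in\{\pm1\}^N$ are independent and uniform. Let $\mathcal S=\mathcal T_1+\dots+\mathcal T_g$ be a sum of independent copies. Fix $e_0\in[N]^3$. For $\Omega\subseteq[N]^3\setminus\{e_0\}$, put
$$\Gamma(\Omega)=\sup_f\frac{(\mathbb E[f\,\mathcal S(e_0)])^2}{g\,\mathbb Ef^2},$$
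where $f$ ranges over polynomials of degree at most $D$ in $(\mathcal S(e))_{e\in\Omega}$ with $\mathbb Ef^2>0$. By Cauchy–Schwarz, $\Gamma\le1$.

**Lemma A.1.** *Let $\omega=27648D^{16}$. If $\Omega$ is a Bernoulli subset of $[N]^3\setminus\{e_0\}$ of rate $p\le gN^{-3/2}/(648\,\omega D^3)$, then $\mathbb E\,\Gamma(\Omega)\le2gN^{-3/2}$.*

*Proof.* View entries as edges of a tripartite hypergraph on $3N$ vertices. For a vertex set $V\supseteq e_0$, let $\Omega[V]$ be the set of edges of $\Omega$ inside $V$. Call $V$ *closed* if each of its vertices lies in at least two edges of $\Omega[V]\cup\{e_0\}$.

A closed set of size $v$ has $|\Omega[V]|\ge j_v:=\lceil2v/3\rceil-1$. Also $v-3\le3(j_v-1)/2$. For $3\le v\le3D$, the expected number of closed sets of size $v$ is therefore at most
$$(3N)^{v-3}(v^3p)^{j_v}\le N^{-3/2}\big(162D^3pN^{3/2}\big)^{j_v}. \tag{8}$$
Note that $j_v\ge1$, and each value of $j_v$ occurs for at most two values of $v$.

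**The case $g<2\omega$.** If $\Gamma>0$, some monomial of degree at most $D$ is correlated with $\mathcal S(e_0)$. Expand it in the $\mathcal T_l$. A nonzero term yields at most $D$ edges of $\Omega$ which, together with $e_0$, cover every vertex an even number of times. After repeated edges are deleted in pairs, their vertex set is closed and has size at most $3D$. By (8),
$$\mathbb E\,\Gamma\le N^{-3/2}\sum_v2^{-j_v}\le2N^{-3/2}.$$

**The case $g\ge2\omega$: matching moments.** For $t\in\mathbb C^\Omega$ near zero, define
$$\varphi(t)=\mathbb E\exp\langle t,\mathcal T\rangle,\qquad\psi_e(t)=\frac{\mathbb E[\mathcal T(e)\exp\langle t,\mathcal T\rangle]}{\varphi(t)},\qquad\Psi=(\psi_e)_{e\in\Omega},$$
where $\langle t,\mathcal T\rangle=\sum_{e\in\Omega}t_e\mathcal T(e)$. The entries of $\mathcal T$ are centered and orthonormal. Hence $\Psi(0)=0$, and the Jacobian of $\Psi$ at zero is the identity. It follows that $\psi_{e_0}=H\circ\Psi$ near zero for a unique power series $H(u)=\sum_{|\alpha|\ge1}H_\alpha u^\alpha$.

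Identify a multi-index $\alpha$ of size $k\le D$ with a multiset $\{e_1,\dots,e_k\}$ of edges. Let $\chi_\alpha$ be the average of $\prod_{i=1}^k\mathcal T_{l_i}(e_i)$ over all choices of distinct $l_1,\dots,l_k\in[g]$. By independence,
$$\mathbb E[\chi_\alpha\exp\langle t,\mathcal S\rangle]=\varphi^g\Psi^\alpha,\qquad\mathbb E[\mathcal S(e_0)\exp\langle t,\mathcal S\rangle]=g\varphi^g\psi_{e_0}.$$
Set $h=g\sum_{|\alpha|\le D}H_\alpha\chi_\alpha$. Comparing Taylor coefficients up to order $D$ shows that $\mathbb E[f\,\mathcal S(e_0)]=\mathbb E[fh]$ for every admissible $f$.

Products with different sets of pairs $\{(l_i,e_i)\}$ are distinct characters of the sign variables. So the $\chi_\alpha$ are orthogonal, and
$$\mathbb E\chi_\alpha^2=\frac{\alpha!}{g(g-1)\cdots(g-k+1)}\le\binom gk^{-1}\le(D/g)^k.$$
Cauchy–Schwarz now gives
$$\Gamma\le g\sum_{1\le|\alpha|\le D}H_\alpha^2\,(D/g)^{|\alpha|}. \tag{9}$$

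**The coefficients.** Suppose $H_\alpha\ne0$ and $k=|\alpha|\le D$. Let $V$ be the vertex set of $\alpha$, and put $v=|V|\le3D$. We prove three facts.

*(i) $V\supseteq e_0$ and $k\ge j_v$.* Flipping the sign at one vertex preserves the law of $\mathcal T$. Negating all coordinates $u_e$ incident to that vertex therefore negates $H$ if the vertex is in $e_0$, and preserves $H$ otherwise. So $\alpha$ and $e_0$ together cover each vertex an even number of times. This gives $V\supseteq e_0$ and $2v\le3(k+1)$.

*(ii) $V$ is closed.* If $t$ is supported on $\Omega[V]$ and $e$ has a vertex outside $V$, then $\psi_e(t)=0$. Thus $\Psi$ and its local inverse preserve the coordinate subspace $\mathbb C^{\Omega[V]}$. We may therefore compute $H_\alpha$ with $\Omega[V]$ in place of $\Omega$.

Suppose a vertex of $V$ lies in only one edge $e$ of $\Omega[V]\cup\{e_0\}$. Then $e$ belongs to $\alpha$, and $\mathcal T(e)$ is independent of the remaining entries in this system. Hence $\psi_e=\tanh t_e$, and no other $\psi_{e'}$ of the system, including $\psi_{e_0}$, depends on $t_e$. The restriction of $H$ then does not depend on $u_e$, contradicting $H_\alpha\neq0$.

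*(iii) $|H_\alpha|\le(32D^6)^k$.* Work again on $\Omega[V]$, which has at most $D^3$ edges. For $\|t\|_1\le1/4$ we have $|\exp\langle t,\mathcal T\rangle-1|\le2\|t\|_1$. Consequently
$$|\varphi|\ge\tfrac12,\qquad|\psi_e|\le4\|t\|_1,\qquad|\partial_{e'}\psi_e-\mathbf 1_{e=e'}|\le8\|t\|_1.$$
On the polydisc $\|t\|_\infty\le1/(16D^6)$, the map $t\mapsto\Psi(t)-t$ is thus $1/2$-Lipschitz in $\|\cdot\|_\infty$. By the contraction principle, $\Psi$ has a holomorphic inverse on $\|u\|_\infty<1/(32D^6)$, and there $|H|\le1$. Cauchy's estimate proves (iii).

**Summation.** At most $(27D^3)^k$ multisets of size $k$ have a given vertex set $V$. Since $\omega=27D^3\cdot(32D^6)^2\cdot D$, the bounds (8), (9) and (i)–(iii) give
$$\mathbb E\,\Gamma\le gN^{-3/2}\sum_{v=3}^{3D}\big(162D^3pN^{3/2}\big)^{j_v}\sum_{k\ge j_v}(\omega/g)^k\le2gN^{-3/2}\sum_v4^{-j_v}\le2gN^{-3/2}.\qquad\square$$

### Proof of Theorem 3.3

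Set
$$g=\lfloor r/2\rfloor,\qquad L=30(D+\log n),\qquad N=\big\lceil(48Lgn^3/\rho)^{1/3}\big\rceil,\qquad\mathcal A=\mathcal S/\sqrt{Lg}.$$
Then $g\ge r/3$, $N^3\le96Lgn^3/\rho$ and $n^{2/3}\le N\le n/2$. The last inequality uses $\nu^2\kappa^2\ge C(D+\log n)$. We also have $N^3\ge Dgn^2$ and $D,g\le n/C$. Hence $N/g$ and $N/D$ exceed any prescribed constant when $C$ is large. Put $\mathcal X_*=\mathcal B\oplus\mathcal A$.

**Membership in $\mathbb S$.** By Hoeffding's inequality, $\|\mathcal A\|_\infty\le1$ except with probability $2n^3e^{-L/2}$.

Let $X,Y,Z\in\{\pm1\}^{N\times g}$ collect the factors of $\mathcal S$. Since $g\le cN$, all their singular values lie in $[\sqrt N/2,2\sqrt N]$ except with probability $6e^{-cN}$ (Vershynin, 2018, Theorem 4.6.1). We have $\mathscr M_1(\mathcal S)=XW^\top$, where $W^\top W$ is the entrywise product of $Y^\top Y$ and $Z^\top Z$. The diagonal of $Z^\top Z$ equals $N$. By the Schur product theorem, the eigenvalues of $W^\top W$ lie in $[N^2/4,4N^2]$. The other modes are symmetric. So the squared singular values of $\mathcal A$ lie in
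$$\Big[\frac{N^3}{16Lg},\frac{16N^3}{Lg}\Big]\subseteq\Big[\frac{3n^3}\rho,\frac{1536n^3}\rho\Big].$$
Let $\mathsf E$ be the event that all these bounds hold. Then $\Pr(\mathsf E^c)\le e^{-14D}$. On $\mathsf E$, Lemma 3.1 gives $\mathcal X_*\in\mathbb S$, and $\sigma_{\min}^2(\mathcal X_*)\le1536n^3/\rho$.

**The error.** We have $gN^{-3/2}\ge c\nu\kappa rn^{-3/2}/\sqrt{D\log n}$, so the assumption on $m$ implies the hypothesis of Lemma A.1. Entries outside the block $\mathcal A$ are deterministic. For each entry $e_0$ of that block, conditioning on $e_0\notin\Omega$ gives
$$\mathbb E\big(\widehat{\mathcal X}(e_0)-\mathcal X_*(e_0)\big)^2\ge\frac{(1-p)(1-2gN^{-3/2})}L\ge\frac2{3L}.$$

It remains to condition on $\mathsf E$. For fixed $\Omega$, the error $\Delta$ in an entry is a polynomial of degree at most $3D$ in independent signs. Bonami's inequality (O'Donnell, 2014, Chapter 9) states that $\mathbb E\Delta^4\le9^{3D}(\mathbb E\Delta^2)^2$. Hence
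$$\mathbb E[\Delta^2\mathbf 1_{\mathsf E^c}]\le27^De^{-7D}\,\mathbb E\Delta^2\le\tfrac14\mathbb E\Delta^2.$$
Averaging over $\Omega$ and summing over the block,
$$\mathbb E\big[\|\widehat{\mathcal X}-\mathcal X_*\|_F^2\mid\mathsf E\big]\ge\frac{N^3}{2L}\ge\frac{8rn^3}\rho.$$
Since $8/1536>1/200$, the law of $\mathcal X_*$ conditioned on $\mathsf E$ is the required distribution. $\square$

# B. Appendix: Upper Bounds

We use the matrix Bernstein inequality (Tropp, 2012). If $S_i$ are independent centered symmetric $d\times d$ matrices with $\|S_i\|\le L$ and $\|\sum_i\mathbb ES_i^2\|\le v$, then
$$\Pr\Big(\Big\|\sum_iS_i\Big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2}{2v+2Lu/3}\Big). \tag{10}$$

### Two Geometric Lemmas

**Lemma B.1.** *For $\mathcal X\in\mathbb K$, the columns of $P_k$ have norm at most $n/\sigma$, and those of $Q_k$ have norm at most $\sqrt n/\sigma$. Every coordinate tensor $\mathcal E$ satisfies*
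$$\|\mathscr P_{\mathcal X}\mathcal E\|_F^2\le\Lambda:=(64\rho^3+12\rho n)/n^3.$$

*Proof.* With $M=\mathscr M_k(\mathcal X)$, we have $\sigma\|P_ke_i\|\le\|M^\top e_i\|\le n$ and $\sigma\|Q_ke_j\|\le\|Me_j\|\le\sqrt n$. The four terms of (4) are orthogonal, so $\|\mathscr P_{\mathcal X}\mathcal E\|_F^2\le(n/\sigma)^6+3n/\sigma^2=\Lambda$. $\square$

**Lemma B.2.** *Let $\mathcal Z,\mathcal X_*\in\mathbb M_r$, $F=\|\mathcal Z-\mathcal X_*\|_F$, $\sigma_*=\sigma_{\min}(\mathcal X_*)$ and $\mathcal N=\mathcal X_*-\mathscr P_{\mathcal Z}\mathcal X_*$. Let $P_k$ be the column projectors of $\mathcal Z$. For $\eta>0$, put $s=r\wedge\lfloor F^2/(\eta\sigma_*)^2\rfloor$. There are orthogonal projectors $P_k^+\succeq P_k$ of rank at most $r+s$ with*
$$\|\mathcal N-\mathcal N\times_{k=1}^3P_k^+\|_F\le\sqrt3\,\eta F.$$
*Moreover, $\mathcal N\times_{k=1}^3P_k=0$ and $\|\mathcal N\|_F\le\sqrt3F^2/\sigma_*$.*

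*Proof.* Let $Q_k$ be the row projectors of $\mathcal Z$ and $P_k^*$ the column projectors of $\mathcal X_*$. Put $S_k=(I-P_k)P_k^*$. By (4),
$$(I-P_k)\mathscr M_k(\mathcal N)=(I-P_k)\mathscr M_k(\mathcal X_*)(I-Q_k)=S_k\,\mathscr M_k(\mathcal X_*-\mathcal Z)(I-Q_k).$$
Also $\sigma_*\|S_k\|_F\le\|(I-P_k)\mathscr M_k(\mathcal X_*)\|_F\le F$. So at most $s$ singular values of $S_k$ exceed $\eta$.

Form $P_k^+$ by adding their left singular vectors to the range of $P_k$. Then $\|(I-P_k^+)\mathscr M_k(\mathcal N)\|_F\le\eta F$. Telescoping over the three modes produces orthogonal terms and proves the first claim. The second follows from (4). For the third, let $\eta$ decrease to $F/\sigma_*$, so that $s=0$. $\square$

### One Spectral Round

In the next two lemmas we condition on all earlier batches. We write $\mathcal Z=\mathcal Z^{t-1}$, $F=\|\mathcal Z-\mathcal X_*\|_F$ and $F_+=\|\mathcal Z^t-\mathcal X_*\|_F$. The absolute constant $C_1$ is chosen sufficiently large.

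**Lemma B.3.** *Suppose $\mathcal X_*\in\mathbb K$, $\|\mathcal Z\|_\infty\le1$, and*
$$1\ge q\ge C_1\big(\sqrt{r\rho}\,n^{-3/2}\log n+\rho^3n^{-3}\big).$$
*Then one round of Algorithm 1 gives $\mathbb EF_+^2\le F^2/2+n^{-40}$.*

*Proof.* The hypothesis implies $\rho\le n$. Fix a mode $k$. Let $M=\mathscr M_k(\mathcal X_*)$, with column and row projectors $P,Q$, and write $\widehat P=\widehat P_k$. Put $R=\mathscr M_k(\mathcal X_*-\mathcal Z)$ and $E=\mathscr M_k(\mathcal Y)-M$. The entries of $E$ are independent and centered, with $\mathbb EE_{ij}^2\le R_{ij}^2/q$ and $|R_{ij}|\le2$.

**The Gram matrix.** The matrix in step 2 equals
$$MM^\top+ME^\top+EM^\top+\Xi,\qquad\Xi=\sum_{j=1}^{n^2}\Xi_j,$$
where $(\Xi_j)_{ii'}=E_{ij}E_{i'j}$ for $i\ne i'$, and $(\Xi_j)_{ii}=-R_{ij}E_{ij}$. The $\Xi_j$ are independent and centered. Each $\mathbb E\Xi_j^2$ is diagonal, with $i$-th entry at most $q^{-2}R_{ij}^2\sum_{i'}R_{i'j}^2$. Together with Lemma B.1, this gives
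$$\|\mathbb E\Xi^2\|\le\frac{4F^2}{q^2},\qquad\mathbb E\|\Xi P\|_F^2\le\frac{4rF^2}{q^2},\qquad\mathbb E\|EQ\|_F^2\le\frac{nF^2}{q\sigma^2}. \tag{11}$$

By Chernoff's inequality, column $j$ contains at most $6qn+100\log n$ samples except with probability $n^{-69}$. On that event, $\|\Xi_j\|\le L:=C(n/q+q^{-2}\log n)$. In all cases, $\|\Xi_j\|\le Cn^4$.

Multiply each $\Xi_j$ by the indicator of its event and recenter. The variance bound in (11) still holds, and the total shift has norm at most $Cn^{-63}$. The assumption on $q$, with $\rho\le n$, gives $L\log n\le C\sigma^2/C_1$. By (10), there is an event $\mathsf E$ of probability at least $1-n^{-50}$ on which, for all three modes,
$$\|\Xi\|\le\sigma^2/4+CF\sqrt{\log n}/q. \tag{12}$$

**The subspace error.** Put
$$\delta=\|(I-\widehat P)M\|_F,\qquad\theta=\|(I-\widehat P)P\|_F\le\sqrt r\wedge(\delta/\sigma),\qquad\Delta=\widehat P-P.$$
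Relative to $P$ and $I-P$, each diagonal block of $\Delta$ has nuclear norm $\theta^2$. Each off-diagonal block has Frobenius norm at most $\theta$. Also $\|\Delta M\|_F=\delta$ and $\langle MM^\top,\Delta\rangle=-\delta^2$.

By the choice of $\widehat P$, the matrix in step 2 has nonnegative inner product with $\Delta$. Therefore
$$\delta^2\le2\|EQ\|_F\,\delta+2\|\Xi P\|_F\,\theta+2\|\Xi\|\,\theta^2.$$
Insert (12). Use $\theta^2\le\delta^2/\sigma^2$ for its first term and $\theta^2\le\sqrt r\,\delta/\sigma$ for its second. On $\mathsf E$ we obtain
$$\delta\le4\|EQ\|_F+\frac{4\|\Xi P\|_F}\sigma+\frac{CF\sqrt{r\log n}}{q\sigma}.$$
By (11) and (7),
$$\mathbb E[\delta^2\mathbf 1_{\mathsf E}]\le CF^2\Big(\frac\rho{qn^2}+\frac{r\rho\log n}{q^2n^3}\Big)\le\frac{CF^2}{C_1}. \tag{13}$$

**The removed columns.** If column $i$ is zeroed in step 3, Lemma B.1 gives $\|\Delta e_i\|>n/\sigma$. Since $\|\Delta\|_F^2=2\theta^2\le2\delta^2/\sigma^2$, at most $2\delta^2/n^2$ columns are zeroed. Each row of $M$ has squared norm at most $n^2$. Hence
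$$\|(I-A_k)M\|_F\le\delta+\sqrt2\,\delta\le3\delta.$$

**The update.** Write $\delta_k$ for the value of $\delta$ in mode $k$. We have $\|A_k\|\le1$, and the columns of $A_k$ have norm at most $2n/\sigma$. The tensor $\mathcal Y'$ is independent of the $A_k$, has independent entries, and has mean $\mathcal X_*$. Splitting into squared bias and variance,
$$\mathbb E\big[\|\mathcal Y'\times_{k=1}^3A_k-\mathcal X_*\|_F^2\mid\Omega_{2t-1}\big]\le\Big(3\sum_k\delta_k\Big)^2+\Big(\frac{2n}\sigma\Big)^6\frac{F^2}q.$$
The last term is at most $4096F^2/C_1$. Trimming does not increase the error, and it ensures $F_+^2\le4n^3$. By (13), $\mathbb EF_+^2\le CF^2/C_1+4n^{-47}$. $\square$

### One Exhaustive Round

The exhaustive initialization starts at any $\mathcal Z^0\in\mathbb K$ and outputs $\mathcal X^0=\mathcal Z^K$. Each round estimates the tangent part of the error linearly, then chooses the normal part by penalized least squares.

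Given $\mathcal Z\in\mathbb K$ with column projectors $P_k$, form
$$\mathcal U=\mathcal Z+q^{-1}\mathscr P_{\mathcal Z}\mathscr P_{\Omega_{2t-1}}(\mathcal X_*-\mathcal Z).$$
For $0\le s\le r$, let $\mathbb L_s$ consist of all tensors $\mathcal L$ such that
$$\|\mathcal L\|_F\le n^{3/2},\qquad\mathcal L\times_{k=1}^3P_k=0,\qquad\mathcal L\times_{k=1}^3P_k^+=\mathcal L$$
for some orthogonal projectors $P_k^+\succeq P_k$ of rank at most $r+s$. Thus $\mathbb L_0=\{0\}$.

An element of $\mathbb L_s$ is specified by three $n\times s$ factor matrices and $(r+s)^3-r^3\le7sr^2$ core entries. The parameters and the Lipschitz constant of this parameterization are bounded by a fixed power of $n$. So $\mathbb L_s$ has an $n^{-25}$-net whose cardinality has logarithm at most $Cs(n+r^2)\log n$.

The *candidates* are the pairs $(s,\mathcal C)$ with $\mathcal C=\mathrm{Trim}_1(\mathcal U+\mathcal L)$ and $\mathcal L$ in the net of $\mathbb L_s$. Put
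$$\widehat\ell(\mathcal C)=q^{-1}\|\mathscr P_{\Omega_{2t}}(\mathcal C-\mathcal X_*)\|_F^2,\qquad\lambda=C(n+r^2)q^{-1}\log n,$$
with $C$ sufficiently large. Choose a candidate $(\widehat s,\widehat{\mathcal C})$ minimizing $2\widehat\ell(\mathcal C)+s\lambda$. Let $\mathcal Z^t$ be a nearest point of $\mathbb K$ to $\widehat{\mathcal C}$.

**Lemma B.4.** *If $\mathcal X_*,\mathcal Z\in\mathbb K$ and $1\ge q\ge C_1(\rho n+\rho^3)n^{-3}\log n$, this round gives $\mathbb EF_+^2\le F^2/2+n^{-40}$.*

*Proof.* Write $\ell(\mathcal C)=\|\mathcal C-\mathcal X_*\|_F^2$, and let $\mathcal N$ be as in Lemma B.2. Lemma B.1 gives
$$\mathbb E\|\mathcal U+\mathcal N-\mathcal X_*\|_F^2\le\Lambda F^2/q.$$
Apply Lemma B.2 with $\eta=1/100$, and round $\mathcal N\times_{k=1}^3P_k^+$ to the net. This yields a candidate $(s^\circ,\mathcal C^\circ)$, independent of $\Omega_{2t}$, with
$$s^\circ\le10^4F^2/\sigma^2,\qquad\mathbb E\,\ell(\mathcal C^\circ)\le3\big(\Lambda F^2/q+3\cdot10^{-4}F^2+n^{-50}\big).$$

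Given $\Omega_{2t-1}$, each $\widehat\ell(\mathcal C)$ is a sum of independent terms in $[0,4/q]$ with mean $\ell(\mathcal C)$. Chernoff's inequality gives $\Pr(\ell>2\widehat\ell+u)\le e^{-qu/32}$ for $u>0$. By a union bound, with probability at least $1-n^{-50}$, all candidates satisfy
$$\ell(\mathcal C)\le2\widehat\ell(\mathcal C)+(s\vee1)\lambda.$$
On this event,
$$\ell(\widehat{\mathcal C})\le\ell(\mathcal C^\circ)+2\widehat\ell(\mathcal C^\circ)+2s^\circ\lambda.$$
Indeed, if $\widehat s=s^\circ=0$, the two candidates coincide. Otherwise $\widehat s\vee1\le\widehat s+s^\circ$, and the inequality follows from minimality.

Finally, $F_+^2\le4\ell(\widehat{\mathcal C})$ and $F_+^2\le4n^3$. Therefore
$$\mathbb EF_+^2\le\big(36\Lambda/q+0.011+8\cdot10^4\lambda/\sigma^2\big)F^2+n^{-40}.$$
Since $r\le\rho$, both $\Lambda/q$ and $\lambda/\sigma^2$ are at most $C/C_1$. $\square$

### Local Convergence

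The next lemma follows the idea of Zhang et al. (2025) that $\mathscr W_t$ is within a factor $\sqrt2$ of a scalar. We need it only in a very small neighborhood, where one sampling estimate at $\mathcal X_*$ suffices.

**Lemma B.5.** *Let $\mathcal X_*\in\mathbb S$, $\mathscr P_*=\mathscr P_{\mathcal X_*}$ and $\sigma_*=\sigma_{\min}(\mathcal X_*)$. Suppose $p\ge n^{-3}$ and*
$$\|\mathscr P_*-p^{-1}\mathscr P_*\mathscr P_\Omega\mathscr P_*\|\le0.005. \tag{14}$$
*If $\mathcal X^t\in\mathbb M_r$ and $d=\|\mathcal X^t-\mathcal X_*\|_F\le n^{-4}\sigma_*$, then $\mathcal X^{t+1}\in\mathbb M_r$ and $\|\mathcal X^{t+1}-\mathcal X_*\|_F\le0.3d$.*

*Proof.* Put $\mathcal D=\mathcal X^t-\mathcal X_*$ and $\mathscr P_t=\mathscr P_{\mathcal X^t}$. Orthogonal projectors of equal rank satisfy $\|P-P'\|=\|(I-P)P'\|$. As in Lemma B.2, each column or row projector of $\mathcal X^t$ is therefore within $d/\sigma_*$ of its counterpart for $\mathcal X_*$. By (4), $\|\mathscr P_t-\mathscr P_*\|\le9d/\sigma_*$.

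Lemma B.2 also gives $\|\mathcal D-\mathscr P_t\mathcal D\|_F\le\sqrt3d^2/\sigma_*$. Since $d/(p\sigma_*)\le1/n$, these bounds and (14) imply
$$\|p^{-1}\mathscr P_t\mathcal G^t-\mathscr P_t\mathcal D\|_F\le(0.005+C/n)\,d. \tag{15}$$
In particular, $\mathcal G^t=0$ only if $d=0$. Assume $d>0$.

The step $\mathcal V=\mathcal X^t-\mathcal W^t$ is the tangent vector solving $\mathscr P_t\mathscr W_t\mathcal V=p^{-1}\epsilon_t^{1/2}\mathscr P_t\mathcal G^t$. The eigenvalues of $\epsilon_t^{-1/2}\mathscr W_t$ lie in $[1,\sqrt2]$. Hence $\mathcal V=\mathscr K(p^{-1}\mathscr P_t\mathcal G^t)$, where $\mathscr K$ is self-adjoint on the tangent space with spectrum in $[2^{-1/2},1]$. By (15),
$$\|\mathcal W^t-\mathcal X_*\|_F\le(1-2^{-1/2}+0.005+C/n)\,d\le0.299\,d.$$
Since $d\le n^{-4}\|\mathcal X_*\|_F$, we have $\|\mathcal W^t\|_\infty\le\nu n^{-3/2}\|\mathcal X_*\|_F+d\le\xi_t$. So trimming changes nothing.

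By (4), in singular bases of $\mathscr M_k(\mathcal X^t)$,
$$\mathscr M_k(\mathcal W^t)=\begin{pmatrix}W_{11}&W_{12}\\W_{21}&0\end{pmatrix},\qquad\sigma_{\min}(W_{11})\ge\sigma_*/2,\qquad\|W_{12}\|_F,\|W_{21}\|_F\le2d,$$
with $W_{11}$ invertible of size $r\times r$. Replacing the zero block by $W_{21}W_{11}^{-1}W_{12}$ gives a matrix of rank $r$ within distance $8d^2/\sigma_*$. By (3),
$$\|\mathcal X^{t+1}-\mathcal W^t\|_F\le14d^2/\sigma_*\le0.001\,d.$$
This proves the contraction. The new error is below $\sigma_*$, so $\mathcal X^{t+1}\in\mathbb M_r$. $\square$

### Proof of Theorem 4.1

In both cases, $m\le n^3$ forces $\rho\le n$. Since $\sqrt{r\rho}=\nu\kappa r$ and $q\ge p/(2K+1)$, the rate $q$ meets the hypothesis of Lemma B.3 in case (a) and of Lemma B.4 in case (b). In both cases we also have $qn^3\ge C_1\rho n\log n$ and $p\ge C_1\Lambda\log n$.

**Scaling.** The variable $q^{-1}\|\mathscr P_{\Omega_0}\mathcal X_*\|_F^2/\|\mathcal X_*\|_F^2$ has mean one and independent summands in $[0,\nu^2/(qn^3)]$. By Chernoff's inequality, it lies in $[1/2,2]$ except with probability $n^{-20}$. The scaling divisor of Section 4.1 is then at least $\|\mathcal X_*\|_\infty$ and at most
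$$2\nu n^{-3/2}\|\mathcal X_*\|_F\le2\sqrt\rho\,n^{-3/2}\sigma_{\min}(\mathcal X_*).$$
So the scaled target lies in $\mathbb K$.

**Initialization.** Condition on such an $\Omega_0$. Iterating Lemma B.3 or Lemma B.4 gives
$$\mathbb E\|\mathcal Z^K-\mathcal X_*\|_F^2\le4n^32^{-K}+2n^{-40}\le3n^{-40}.$$
By Markov's inequality, $\|\mathcal Z^K-\mathcal X_*\|_F\le n^{-10}$ except with probability $3n^{-20}$. Using (3) and $\sigma\ge n/2$,
$$\|\mathcal X^0-\mathcal X_*\|_F\le3n^{-10}\le n^{-4}\sigma_{\min}(\mathcal X_*).$$
In particular $\mathcal X^0\in\mathbb M_r$. The bound relative to $\sigma_{\min}(\mathcal X_*)$ is unchanged when the scaling is undone.

**Convergence.** The operator in (14) is a sum of independent centered terms, one for each entry. By Lemma B.1, each term has norm at most $\Lambda/p$, and the total variance is at most $\Lambda/p$. Since $p\ge C_1\Lambda\log n$, inequality (10) proves (14) except with probability $n^{-20}$.

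Lemma B.5 is deterministic, so it applies even though $\mathcal X^0$ depends on $\Omega$. Induction on $t$ and a union bound over the three failure events complete the proof. $\square$
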